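# GAUSSIAN WIDTH DETERMINES THE LARGE-SAMPLE ERROR OF NON-SMOOTH CONVEX MINIMIZATION WITH SUB-GAUSSIAN QUASI-GRADIENTS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

A convex Lipschitz function is minimized on a convex body $X\subset R^n$ of diameter $D$. The only data are $T$ unbiased subgradient estimates with $\sigma$-sub-Gaussian errors. We construct a variable metric algorithm which, once $T$ exceeds $n$ times logarithmic factors, has error

$$O\big(\sigma w(X)/\sqrt T\big)+\tilde O(\sigma Dn/T),$$

where $w(X)$ is the Gaussian width of $X$. The Lipschitz constant enters only through the logarithms. The first term is necessary even for linear functions. Hence, for large $T$, non-smooth convex minimization on any body is no harder than linear minimization, up to an absolute constant. If the function grows linearly away from an unknown affine subspace of dimension at most a known $r$, then $w(X)$ can be replaced by $D\sqrt r$, at the cost of a larger second term and threshold. The results concern the number of observations. Arithmetic cost is not estimated.

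## INTRODUCTION

The error of a stochastic quasi-gradient method [1] has two sources. One is the noise in the observations. The other is the shape of the function: on a "ravine" function the subgradients are large and point across the ravine, so the step must be small even when there is no noise. S.P. Uryasev [2, Section 2.2] proposed to remove the second source by adjusting a matrix step size along the trajectory, using only the observed quasi-gradients. No rate was given for that algorithm.

This paper determines how much an adaptive control can achieve under sub-Gaussian noise. The ravine can be removed from the leading term of the error completely, and on every feasible set. What remains is the error of minimizing a linear function with noisy coefficients. Moreover, a ravine with a flat bottom makes the problem easier, because the noise across it also leaves the leading term.

The algorithm has the variable metric form of [2], but the matrix is controlled in a different way. It is the covariance matrix of a log-concave weight on the feasible set. The initial weight keeps the trace of this matrix small, which limits the effect of the noise. Statistical tests of random length detect large subgradients and make cuts, which limits the effect of the ravine.

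Our notation is as follows:

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm;
- $Z$ is a standard Gaussian vector in $R^n$;
- $w(K)=E\max_{y\in K}\langle Z,y\rangle$ is the Gaussian width of a compact set $K$;
- $E_s$ is the expectation conditional on the history before iteration $s$;
- $C$ is an absolute constant, not always the same;
- $\tilde O$ omits logarithmic factors.

Comparison of $K$ with a pair of its points and with a ball gives

$$\operatorname{diam}K/\sqrt{2\pi}\le w(K)\le \sqrt n\,\operatorname{diam}K. \tag{1}$$

## 1. THE PROBLEM AND A BRIEF REVIEW OF RESULTS

Let $X\subset R^n$ be a known convex compact set with non-empty interior and diameter $D$. Let $f$ be convex on $X$, and let $g(x)\in\partial f(x)$ be a fixed Borel selection with $\|g(x)\|\le L$. Fix a minimizer $x^*$ and put $F(x)=f(x)-f(x^*)$.

An observation at a point $x\in X$ is a stochastic quasi-gradient $g(x)+\zeta$, where

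$$E\big[e^{\langle u,\zeta\rangle}\mid \text{past}\big]\le e^{\sigma^2\|u\|^2/2}\quad\text{for all }u\in R^n. \tag{2}$$

The number $\sigma>0$ is known, and any upper bound may be used. The law of $\zeta$ may depend on $x$ and on the past. Values of $f$ are not observed. An average of $k$ observations at one point satisfies (2) with $\sigma^2/k$ in place of $\sigma^2$.

EXAMPLE *An inventory problem with a steep term.* Let

$$f(x)=E\sum_{i=1}^n\max\{a_i(x_i-\theta_i),\,b_i(\theta_i-x_i)\}+f_0(x),$$

where $a_i,b_i\ge0$, the demands $\theta_i$ are independent, and $f_0$ is an unknown convex Lipschitz function. A simulation returns a subgradient of the total cost for one realization of the demands. By Hoeffding's lemma, (2) holds with $\sigma=\max_i(a_i+b_i)/2$. The ratio $L/\sigma$ may be arbitrarily large.

### 1.1. Known Estimates

The projected quasi-gradient method with averaging has error $O(D(L+\sigma\sqrt n)/\sqrt T)$. Mirror descent [3] adapts to the shape of $X$, but the Lipschitz constant remains in the leading term. For smooth functions it can be removed [4]. Matching upper and lower bounds are known for particular families of sets, with one common bound on subgradient and noise [5], [6]. The Gaussian width appears in the analysis of noisy mirror descent in [7], together with the Lipschitz constant and a constant of the mirror map.

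Cutting-plane methods with averaged observations depend on $L$ only logarithmically [8], [9]. Up to logarithms they use $n$ batches, each of size at least $\sigma^2D^2/\varepsilon^2$. Their error bounds are therefore no better than $\sigma D\sqrt{n/T}$, whatever the shape of $X$. By (1), this can exceed $\sigma w(X)/\sqrt T$ by a factor of order $\sqrt n$. Convergence theorems for adaptive matrix steps in non-smooth problems are given in [10].

For a fixed problem with a regular active manifold, only the noise tangent to the manifold affects the limit law of the averaged iterates [11]. Theorem 2 is a related statement for finite $T$. It requires a flat bottom, but no smoothness or curvature along it.

### 1.2. Origin of the Tools

Cuts near the centre of gravity come from [12], [13], and were used with inexact gradients in [14]. Taking the mean of exponential weights is standard in online learning [15]. Gaussian smoothing of a support function, with a bound on its Laplacian, is used in [16]. Batches of heavy-tailed random length are used for bias removal in [17].

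Two steps are, to our knowledge, new. The first turns the smoothed support function into a weight whose variance stays small under all tilts and cuts (Lemma 1). The second lets random tests pay for the subgradient term in the exponential weights estimate (Lemma 3).

## 2. CONTROL OF THE METRIC BY TESTS OF RANDOM LENGTH

### 2.1. The Metric Generated by a Log-Concave Weight

The algorithm keeps a log-concave function $p_s\ge0$ on $X$. Let $W_s=\int p_s$, and let $\pi_s$ be the probability measure with density $p_s/W_s$. Denote its mean by $x^s$ and its covariance matrix by $H^s$, and put

$$|v|_s=\langle v,H^sv\rangle^{1/2}.$$

Multiplying $p_s(y)$ by $\exp(\rho\langle\xi^s,x^s-y\rangle)$ moves the mean, to first order in $\rho$, to $x^s-\rho H^s\xi^s$. This is a quasi-gradient step with variable metric.

We use the following facts [18, Section 5]. One-dimensional marginals of a log-concave density are log-concave. If a real random value $Y$ has a log-concave density, mean $0$ and variance $1$, then this density is at most $1$, $P(Y\ge0)\ge1/e$, and $P(|Y|>a)\le2e^{1-a}$ for $a\ge0$. Since $1/e-1/4>1/9$, every $v\ne0$ satisfies

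$$\pi_s\{y:\langle v,y-x^s\rangle>|v|_s/4\}\ge1/9. \tag{3}$$

The tail bound gives $E|Y|^j\le6\,j!$. Thus for $0\le\lambda\le1/10$

$$Ee^{\lambda Y}\le1+\lambda^2/2+6\lambda^3/(1-\lambda)\le1+2\lambda^2. \tag{4}$$

We also use the Brascamp–Lieb inequality [19], [20]. If a probability density on an open convex set equals $e^{-U}$, where $U\in C^2$ and $\nabla^2U\succ0$, then

$$\operatorname{Cov}\preceq E\,(\nabla^2U)^{-1}. \tag{5}$$

### 2.2. Non-Formal Description

A quasi-gradient step increases $W_s$ on average by a relative amount of order

$$\rho^2\sigma^2\operatorname{tr}H^s+\rho^2|g(x^s)|_s^2 .$$

The first term will be controlled by the initial weight. The second is the source of the Lipschitz constant in the usual estimates.

An average of $k$ observations determines the linear function $\langle g(x^s),\,\cdot-x^s\rangle$ at the minimizer to within about $\sigma D/\sqrt k$. If this is small compared with $|g(x^s)|_s$, we can safely cut off a constant fraction of the weight. We choose $k$ at random with $P(k\ge j)=1/j$. Its mean is only logarithmic, and the probability of a cut is at least of order $\min\{1,|g(x^s)|_s^2/(\sigma D)^2\}$. For $\rho$ somewhat smaller than $1/(\sigma D)$, the cuts therefore cancel the second term.

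### 2.3. Description of the Algorithm

Given the number of observations $T$ and a level $\alpha\in(0,1/2]$, put

$$\ell=\ln\frac T\alpha,\quad m=\lceil6\ell\rceil,\quad N=\Big\lfloor\frac T{2m}\Big\rfloor,\quad \Delta=2\sigma D\sqrt\ell,\quad \rho=\frac1{400\Delta},\quad \tau=\rho\sigma\sqrt{\frac Nm}.$$

The initial weight is $p_0=e^{-\omega}$ on $X$, where

$$\omega(y)=\tau w(X)+\sup_{u\in R^n}\{\langle u,y\rangle-\varphi(u)\},\qquad \varphi(u)=E\max_{y\in X}\langle u+\tau Z,y\rangle. \tag{6}$$

Iteration $s=0,\dots,N-1$ has four steps.

1. Draw $u^s$ uniformly from the unit sphere and put $z^s=x^s+\frac18(H^s)^{1/2}u^s$. Independently draw $k_s\in\{1,\dots,N\}$ with $P(k_s\ge j)=1/j$.

2. *Tests.* At each of the two points $x^s$ and $z^s$, average $k_s$ new observations.

3. *Cut.* If one of the two averages $\eta$ satisfies $|\eta|_s\ge16\Delta/\sqrt{k_s}$, take the first such $\eta$ and put
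$$p_{s+1}(y)=p_s(y)\,\mathbf 1\{\langle\eta,y-x^s\rangle\le|\eta|_s/4\}.$$

4. *Gradient step.* Otherwise let $\xi^s$ be the average of $m$ new observations at $x^s$, and put
$$p_{s+1}(y)=p_s(y)\exp(\rho\langle\xi^s,x^s-y\rangle).$$

Let $G$ be the set of iterations with a gradient step. The output is $\hat x=|G|^{-1}\sum_{s\in G}x^s$. If $G$ is empty, or if more than $T$ observations would be needed, the output is $x^0$.

A cut keeps at least the fraction $1/e$ of the weight, so $W_s>0$ and $H^s\succ0$ for all $s$. Also $z^s\in X$. Otherwise some $v\neq0$ would satisfy $\langle v,y-x^s\rangle\le\langle v,z^s-x^s\rangle\le|v|_s/8$ on $X$, contrary to (3).

The algorithm does not use $L$. The test at $z^s$ is needed only in Section 3.2.

## 3. RATE OF CONVERGENCE AND ITS OPTIMALITY

Throughout this section

$$d=n\ln(2+LT/\sigma)+\ell .$$

### 3.1. Rate of Convergence on an Arbitrary Convex Body

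THEOREM 1 *Let the assumptions of Section 1 hold, and let $T\ge3000\,d\,\ell$. For every $t\in[0,\ln(1/\alpha)]$, with probability at least $1-\alpha-e^{-t}$,*

$$F(\hat x)\le\frac{\sigma}{\sqrt T}\big(16\,w(X)+12D\sqrt t\big)+C\,\frac{\sigma D\,d\,\ell^{3/2}}{T}. \tag{7}$$

PROOF We analyse all $N$ iterations without the limit on observations, and check that limit at the end. The condition on $T$ gives

$$\ell\ge4,\qquad 16\le m\le7\ell,\qquad N\ge200d,\qquad T/4\le Nm\le T/2 .$$

Note also that $\rho\sigma D\le1/800$ and $\tau^2/N=\rho^2\sigma^2/m$. We first prove three lemmas.

LEMMA 1 *The function (6) satisfies $0\le\omega\le\tau w(X)$ on $X$, and $\operatorname{tr}H^s\le w(X)/\tau$ for all $s$.*

PROOF Let $h(u)=\max_{y\in X}\langle u,y\rangle$. Jensen's inequality and the subadditivity of $h$ give $h\le\varphi\le h+\tau w(X)$. For $y\in X$ we have $\sup_u\{\langle u,y\rangle-h(u)\}=0$. The bounds on $\omega$ follow.

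The function $\varphi$ is smooth. For $v\ne0$, the second derivative of $h$ in the direction $v$ is a non-negative measure. This measure is non-zero, because $h(v)+h(-v)>0=2h(0)$. Its convolution with a Gaussian density is positive everywhere, so $\nabla^2\varphi\succ0$. Since $\nabla h\in X$ almost everywhere, Gaussian integration by parts gives

$$\operatorname{tr}\nabla^2\varphi(u)=\tau^{-1}E\langle Z,\nabla h(u+\tau Z)\rangle\le w(X)/\tau .$$

If $y$ is interior to $X$, the expression under the supremum in (6) tends to $-\infty$ as $\|u\|\to\infty$. The supremum is therefore attained at the unique $u$ with $\nabla\varphi(u)=y$. By the inverse function theorem, $\omega$ is smooth in the interior of $X$, and $(\nabla^2\omega(y))^{-1}=\nabla^2\varphi(u)$.

Up to a null set, $\pi_s$ is carried by an open convex subset of $X$. On this subset its density is $e^{-U}$, where $U-\omega$ is affine. Apply (5) and take the trace. The lemma is proved.

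Define

$$q_s(z)=\min\{1,\ |g(z)|_s^2/(17\Delta)^2\}.$$

The rest of the proof uses the choice of the convex function $\omega$ only through the following two properties, for a number $\bar w\le D\sqrt n$:

$$0\le\omega\le\tau\bar w,\qquad \frac{\tau^2}N\operatorname{tr}H^s\le\frac{\tau\bar w}N+\frac\rho2F(x^s)+\frac1{60}E_sq_s(z^s). \tag{8}$$

By Lemma 1 they hold with $\bar w=w(X)$, even without the last two terms.

Put $\delta=(2+LT/\sigma)^{-1}$. Let $y^*$ be uniformly distributed on $x^*+\delta(X-x^*)$ and independent of the whole process. Then

$$F(y^*)\le\delta LD\le\sigma D/T. \tag{9}$$

In Lemmas 2 and 3 we condition on $y^*$. A test at $z\in\{x^s,z^s\}$ with average $\eta$ is called *accurate* if

$$|\eta-g(z)|_s\le\Delta/\sqrt{k_s}\quad\text{and}\quad|\langle\eta-g(z),y^*-z\rangle|\le\Delta/\sqrt{k_s}.$$

LEMMA 2 *With probability at least $1-6Ne^{-\ell}$ all tests are accurate. In that case no cut removes $y^*$.*

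PROOF If $Ee^{\lambda Y}\le e^{\lambda^2v/2}$ for all $\lambda$, then $Ee^{Y^2/(4v)}\le\sqrt2$. This follows by averaging over a centred Gaussian $\lambda$ of variance $1/(2v)$.

Condition on everything preceding a test. For $\|a\|\le D$ the bound applies to $Y=\langle\eta-g(z),a\rangle$ with $v=\sigma^2D^2/k_s$. By Jensen's inequality the same exponential moment bound holds for $|\eta-g(z)|_s$, since

$$|\eta-g(z)|_s^2=\int\langle\eta-g(z),y-x^s\rangle^2\,\pi_s(dy).$$

As $\Delta^2/k_s=4\ell v$, each of the $4N$ accuracy conditions fails with probability at most $\sqrt2e^{-\ell}$.

Let an accurate test at $z$ produce a cut. Convexity and (9) give $\langle g(z),y^*-z\rangle\le F(y^*)\le\Delta/\sqrt{k_s}$. Hence

$$\langle\eta,y^*-x^s\rangle=\langle\eta,z-x^s\rangle+\langle\eta,y^*-z\rangle\le\frac{|\eta|_s}8+\frac{2\Delta}{\sqrt{k_s}}\le\frac{|\eta|_s}4 .$$

The lemma is proved.

Let $J_s$ be the number of cuts before iteration $s$. Put

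$$M_s=W_s\Big(\frac{21}{20}\Big)^{J_s}\exp\Big(-\frac\rho2\sum_{j\in G,\ j<s}F(x^j)\Big)$$

if all tests before iteration $s$ were accurate, and $M_s=0$ otherwise.

LEMMA 3 $\quad E_sM_{s+1}\le\big(1+(\tau\bar w+1)/N\big)M_s.$

PROOF We may assume $M_s>0$. Put

$$Q=q_s(x^s)+E_sq_s(z^s),\qquad A=\tau\bar w/N+Q/60 .$$

Call the iteration *long* if $|g(z)|_s\ge17\Delta/\sqrt{k_s}$ for at least one of the points $z=x^s,z^s$. This event is determined by the past, $u^s$ and $k_s$.

For $a>0$ we have

$$P(k_s\ge a)\ge\tfrac12\big(\min\{1,1/a\}-1/N\big).$$

Indeed, the left side is $1/\lceil a\rceil$ for $a\le N$, and the right side is negative for $a>N$. Since the larger of two numbers is at least their mean,

$$P(\text{long}\mid\text{past})\ge\frac Q4-\frac1{2N}. \tag{10}$$

An inaccurate test makes $M_{s+1}=0$. By (3), a cut gives $M_{s+1}/M_s\le\frac89\cdot\frac{21}{20}=\frac{14}{15}$. A long iteration with accurate tests necessarily makes a cut. Thus $M_{s+1}/M_s\le14/15$ in every long iteration.

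Now suppose that the iteration is not long and makes a gradient step. Then $|g(x^s)|_s<17\Delta$, so $\beta=\rho|g(x^s)|_s$ satisfies

$$2\beta\le\frac1{10},\qquad 4\beta^2=4\Big(\frac{17}{400}\Big)^2q_s(x^s)\le\frac{q_s(x^s)}{60}.$$

Take the expectation over $\xi^s$, conditional on everything preceding it. By (2) and the inequality $e^{a+b}\le(e^{2a}+e^{2b})/2$,

$$E\frac{W_{s+1}}{W_s}\le\frac12\int e^{2\rho\langle g(x^s),x^s-y\rangle}\pi_s(dy)+\frac12\int e^{\tau^2\|x^s-y\|^2/N}\pi_s(dy).$$

By (4), the first integral is at most $1+8\beta^2$. The exponent in the second lies in $[0,1]$, where $e^a\le1+2a$. Together with (8) this gives

$$E\frac{W_{s+1}}{W_s}\le1+4\beta^2+\frac{\tau^2}N\operatorname{tr}H^s\le1+A+\frac\rho2F(x^s)\le(1+A)e^{\rho F(x^s)/2}.$$

So in an iteration which is not long, the conditional mean of $M_{s+1}/M_s$ is at most $1+A$, whichever step is made. By (10),

$$E_s\frac{M_{s+1}}{M_s}\le1+A-\frac1{15}\Big(\frac Q4-\frac1{2N}\Big)\le1+\frac{\tau\bar w+1}N .$$

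The lemma is proved.

We return to the theorem. Besides the event of Lemma 2, consider the following four events.

(a) *At most $T$ observations are used.* We have $Ek_s\le1+\ln N\le\ell$ and $k_s/N\le1$. Hence $E\exp(\sum_sk_s/N)\le(1+2\ell/N)^N\le e^{2\ell}$. Except with probability $e^{-\ell}$ we get $\sum_s k_s\le3N\ell$, and then the number of observations is at most $6N\ell+Nm\le T$.

(b) $M_N\le e^{\tau\bar w+1+\ell}\operatorname{vol}X$. Since $W_0\le\operatorname{vol}X$, Lemma 3 and Markov's inequality show that this fails with probability at most $e^{-\ell}$.

(c) $p_N(y^*)\le e^\ell W_N/(\delta^n\operatorname{vol}X)$. Conditional on the process, the mean of $p_N(y^*)$ is at most $W_N/(\delta^n\operatorname{vol}X)$. So this also fails with probability at most $e^{-\ell}$.

(d) $\rho\sum_{s\in G}\langle\xi^s-g(x^s),y^*-x^s\rangle\le\tau D\sqrt{2t}$. Whether $s\in G$ is decided before $\xi^s$ is observed. By (2), the left side is sub-Gaussian with variance parameter $\tau^2D^2$. So this fails with probability at most $e^{-t}$.

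Since $(6N+3)e^{-\ell}\le\alpha$, all five events hold with probability at least $1-\alpha-e^{-t}$. Assume that they hold. The point $y^*$ is never cut off, so convexity, (8), (9) and (d) give

$$\ln p_N(y^*)=-\omega(y^*)+\rho\sum_{s\in G}\langle\xi^s,x^s-y^*\rangle\ge-\tau\bar w+\rho\sum_{s\in G}F(x^s)-1-\tau D\sqrt{2t}.$$

On the other hand, (b), (c) and $\ln(21/20)\ge1/21$ give

$$\ln p_N(y^*)\le n\ln\frac1\delta+2\ell+1+\tau\bar w-\frac{J_N}{21}+\frac\rho2\sum_{s\in G}F(x^s).$$

Therefore

$$\frac\rho2\sum_{s\in G}F(x^s)+\frac{J_N}{21}\le B,\qquad B=\tau\big(2\bar w+D\sqrt{2t}\big)+3d. \tag{11}$$

We have $2\bar w+D\sqrt{2t}\le4D\sqrt d$ and $\tau D\le\sqrt N/800$. Since $N\ge200d$, it follows that $B\le\sqrt{Nd}/200+3d\le N/42$. By (11), $J_N\le N/2$, so $|G|\ge N/2$. Convexity and (11) now give

$$F(\hat x)\le\frac{4B}{\rho N}=\frac{4\sigma(2\bar w+D\sqrt{2t})}{\sqrt{Nm}}+\frac{12d}{\rho N}.$$

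Substituting $Nm\ge T/4$, $m\le7\ell$ and $1/\rho=800\sigma D\sqrt\ell$, we obtain (7) with $\bar w$ in place of $w(X)$. The theorem is proved.

### 3.2. Ravine with an Unknown Bottom

Suppose that for some affine subspace $S$ of dimension at most $r$, $1\le r\le n$, and some $\Lambda>0$

$$F(x)\ge\Lambda\operatorname{dist}(x,S)\quad\text{for all }x\in X. \tag{12}$$

The numbers $r$ and $\Lambda$ are known, and $S$ is unknown. We make two changes in the algorithm.

First, put $b=\lceil n\sigma^2/\Lambda^2\rceil$ and treat each average of $b$ observations as one observation. The parameters are then computed from $\sigma/\sqrt b$ and $\lfloor T/b\rfloor$.

Second, fix any $y^0\in X$ and replace (6) by

$$\omega(y)=\frac{\tau\sqrt r}{2D}\,\|y-y^0\|^2. \tag{13}$$

THEOREM 2 *Let the assumptions of Section 1 and condition (12) hold, and let $T\ge6000\,b\,d\,\ell$. For every $t\in[0,\ln(1/\alpha)]$, with probability at least $1-\alpha-e^{-t}$, the modified algorithm gives*

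$$F(\hat x)\le C\,\frac{\sigma D(\sqrt r+\sqrt t)}{\sqrt T}+C\,\frac{\sigma D\,d\,\ell^{3/2}\sqrt b}{T}.$$

PROOF Averaging does not increase $d$ or $\ell$, and $\lfloor T/b\rfloor\ge T/(2b)$. It is therefore enough to assume $\Lambda^2\ge n\sigma^2$ and $T\ge3000\,d\,\ell$, and to prove (7) with $D\sqrt r$ in place of $w(X)$. By the proof of Theorem 1, we need only check (8) with $\bar w=D\sqrt r$.

The bounds on $\omega$ are clear. Let $\Pi$ be the orthogonal projection on the linear space parallel to $S$. By (5) and (13), $H^s\preceq DI/(\tau\sqrt r)$. Hence $\operatorname{tr}(\Pi H^s)\le\bar w/\tau$. The next lemma bounds the rest of the trace.

LEMMA 4 *Let $V=\operatorname{tr}((I-\Pi)H^s)$ and $a=\tau^2V/N$. Then $a\le\frac\rho2F(x^s)+\frac1{60}E_sq_s(z^s)$.*

PROOF Assume $V>0$ and put $Y=\|(I-\Pi)(H^s)^{1/2}u^s\|^2$. Then $E_sY=V/n$. A linear function of a uniform point of the sphere has fourth moment at most three times its squared second moment. Hence $E_sY^2\le3(V/n)^2$, by the Cauchy–Schwarz inequality. By the Paley–Zygmund inequality, $Y\ge V/(2n)$ with probability at least $1/12$.

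The value $Y$ is unchanged when $u^s$ changes sign. For at least one of the two signs, $\operatorname{dist}(z^s,S)\ge\sqrt Y/8$. Thus, with conditional probability at least $1/24$, condition (12) and convexity give

$$\frac\Lambda8\sqrt{\frac V{2n}}\le F(z^s)\le F(x^s)+\langle g(z^s),z^s-x^s\rangle\le F(x^s)+\frac18|g(z^s)|_s .$$

On this event $\sigma^2V\le256F(x^s)^2+4|g(z^s)|_s^2$. Since $a=\rho^2\sigma^2V/m$ and $m\ge16$,

$$a\le16\rho^2F(x^s)^2+\frac{\rho^2}4|g(z^s)|_s^2\le16\rho^2F(x^s)^2+\frac1{1440}\cdot\frac{|g(z^s)|_s^2}{(17\Delta)^2}.$$

Also $a\le800^{-2}$, because $V\le D^2$. So each term on the right may be replaced by its minimum with $800^{-2}$. The first minimum is at most the geometric mean $\rho F(x^s)/200$. The second is at most $q_s(z^s)/1440$. Hence

$$q_s(z^s)\ge1440\big(a-\rho F(x^s)/2\big)$$

with conditional probability at least $1/24$. The right side is determined by the past and $q_s\ge0$, so taking the expectation proves the lemma.

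This establishes (8), and the theorem is proved.

### 3.3. Optimality of the Leading Terms

The lower bound is the usual Bayesian argument for a Gaussian mean.

THEOREM 3 *Let $K\subset X$ be non-empty, convex and compact, let $\Lambda>0$, and let $T\ge36n\sigma^2/\Lambda^2$. Let the errors be independent and distributed as $\sigma Z$. For every algorithm, possibly randomized, which uses at most $T$ observations, there is a function*

$$f(x)=\langle c,x\rangle+2\Lambda\operatorname{dist}(x,K),\qquad\|c\|\le\Lambda, \tag{14}$$

*for which $EF(\hat x)\ge\sigma w(K)/(4\sqrt T)$.*

PROOF Put $\nu=\sigma/\sqrt T$ and let $c$ be distributed as $\nu Z$. Fix a subgradient selection of the distance function which vanishes on $K$. After this known term is subtracted, the observations are equal to $c$ plus independent Gaussian errors, wherever they are made. The posterior mean $\bar c$ after $T$ observations is distributed as $\nu Z/\sqrt2$.

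Let $\tilde x$ be the projection of $\hat x$ on $K$, and put $R=\langle c,\tilde x\rangle-\min_{y\in K}\langle c,y\rangle$. Then

$$ER=E\langle\bar c,\tilde x\rangle+\nu w(K)\ge(1-1/\sqrt2)\,\nu w(K).$$

We have $0\le R\le\|c\|\operatorname{diam}K$ and $\Lambda\ge6\nu\sqrt n$. Since $Ee^{\|Z\|^2/4}=2^{n/2}$,

$$E\big[\|Z\|\,\mathbf 1\{\|Z\|>6\sqrt n\}\big]\le6\sqrt n\,e^{-9n}2^{n/2}\le0.002 .$$

By (1), the event $\|c\|>\Lambda$ contributes at most $0.01\,\nu w(K)$ to $ER$. So some $c$ with $\|c\|\le\Lambda$ has $E[R\mid c]\ge\nu w(K)/4$. For this $c$, projection on $K$ does not increase $f$, and therefore $F(\hat x)\ge R$. The theorem is proved.

By the minimax error of a class we mean the infimum, over algorithms using at most $T$ observations, of the largest value of $EF(\hat x)$ in the class.

COROLLARY *Put $\lambda=\ln(2+T+LT/\sigma)$.*

*(i) If $T\ge Cn^2\lambda^5$ and $T\ge36n\sigma^2/L^2$, then the minimax error of the problems of Section 1 lies between $\sigma w(X)/(4\sqrt T)$ and $C\sigma w(X)/\sqrt T$.*

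*(ii) If $X$ is a ball, $L\ge3\Lambda$ and $T\ge Cbn^2\lambda^5$, then the minimax error of those problems which also satisfy (12) lies between $\sigma D\sqrt r/(12\sqrt T)$ and $C\sigma D\sqrt{r/T}$.*

PROOF Take $\alpha=(2+LT/\sigma)^{-1}$, so that $\ell\le2\lambda$ and $d\le3n\lambda$. The second terms in Theorems 1 and 2 are then at most $C\sigma D/\sqrt T$. Since $F\le LD$, integrating the tail bounds adds at most $C\sigma D/\sqrt T+2\alpha LD$, and $\alpha LD\le\sigma D/T$. The upper bounds follow from (1).

For the lower bound in (i), apply Theorem 3 with $K=X$ and $\Lambda=L$. The function (14) is then linear on $X$. For (ii), let $K=X\cap S$, where $S$ has dimension $r$ and passes through the centre of the ball. Then (14) is $3\Lambda$-Lipschitz and satisfies (12), and $w(K)\ge D\sqrt r/3$.

## 4. ON THE SCOPE AND REALIZATION OF THE ALGORITHM

EXAMPLE 1 Let $X=\{x\ge0:\sum_i x_i\le1\}$, so that $w(X)\le\sqrt{2\ln(n+1)}$. For fixed confidence and $n\ge2$, the error bounds have the following orders, where $L_\infty$ bounds the coordinates of $g$.

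| Method | Error bound |
|---|---|
| Entropic mirror descent | $(L_\infty+\sigma\sqrt{\ln n})\sqrt{\ln n/T}$ |
| Cutting planes with batches | at best $\tilde O(\sigma\sqrt{n/T})$ |
| Theorem 1 | $\sigma\sqrt{\ln n/T}+\tilde O(\sigma n/T)$ |

EXAMPLE 2 Let $X$ be a ball centred at zero, and let $f(x)=f_0(x)+\|Ax\|$, where $f_0$ is convex and $L_0$-Lipschitz. The matrix $A$ is unknown. Suppose that its kernel has dimension $r\ge1$ and that its non-zero singular values are at least $L_0+\Lambda$. Comparing $x$ with its projection on the kernel gives (12). By Theorem 2 the leading error is $O(\sigma D\sqrt{r/T})$. The largest singular value of $A$ enters only through a logarithm in the second term and in the condition on $T$.

The results have the following limits.

- The algorithm uses exact means and covariance matrices of log-concave densities, as the centre of gravity method uses exact centroids. These computations require no observations, but we have not estimated their cost or the effect of performing them approximately. The constants were chosen to simplify the proofs, and no numerical experiments were made.
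- Optimality is proved for the leading terms only. We do not know whether the term $\tilde O(\sigma Dn/T)$ is necessary when $T$ lies between $n$ and $n^2$.
- The safety of the cuts depends on (2). Noise with only a finite variance is not covered.
- We make no claim about the particular matrix recurrence proposed in [2].
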